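\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\barT}{\overline{\mathcal{T}}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}

\title{Regularized Dikin Walks for Truncated Logconcave Measures:\\
A Short Proof without Isoperimetry or Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
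We revisit regularized Dikin walks for sampling a strongly logconcave and
log-smooth distribution restricted to an open convex subset of $\R^n$. Jiang
and Chen proved a general mixing theorem for these walks, which gives
$\Ot((m+\kappa)n)$ iterations from a warm start for a polytope with $m$
constraints and condition number $\kappa$. We give a short proof of the full
theorem in three steps. First, one second-derivative bound shows that the
transitions from nearby points overlap. Second, the overlap bounds the
increments of any test function by its local Dirichlet energy. Third,
bisection reduces the variance of such a function to a segment, where a shift
of the exponential distribution controls it. This yields the spectral gap
directly. The only result we import from convex geometry is Pr\'ekopa's
theorem on marginals. The weakly logconcave extension takes one more
paragraph.
\end{abstract}

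\tableofcontents

\section{Introduction}

Logconcave distributions restricted to convex sets occur as posteriors in
Bayesian models such as probit regression~\cite{AC93} and as intermediate
targets in volume computation~\cite{CV18}. Dikin walks~\cite{KN12} handle the
constraint by adapting the proposal covariance to the nearby boundary. Adding a
multiple of the identity to the local metric~\cite{MV23} also keeps the steps
short enough for a non-uniform density.

Jiang and Chen~\cite[Theorem~1]{JC24} showed that the costs of the constraint
and of the density simply add in the mixing time. Their proof combines a
coupling analysis of the Metropolis filter, a new isoperimetric inequality that
mixes the Euclidean and cross-ratio distances, and a conductance argument. The
isoperimetric inequality rests in turn on the localization lemma and on two
earlier isoperimetric inequalities. We show that most of this apparatus is
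unnecessary if one works with test functions instead of sets.

\subsection{Problem Setup and Notations}

Let $K\subseteq\R^n$ be open, convex and possibly unbounded. The target $\Pi$
has density
\begin{equation}\label{eq_target}
\pi(x)\propto\mathbf 1_K(x)e^{-f(x)},\qquad
\alpha I\preceq\nabla^2f\preceq\beta I,
\end{equation}
with $f$ twice differentiable. When $\alpha>0$ we put $\kappa:=\beta/\alpha$.
We write $|\cdot|$ for the Euclidean norm. A density $\nu$ on an open convex
set is \emph{$\alpha$-strongly logconcave} if it is positive there and
$\log\nu(x)+\alpha|x|^2/2$ is concave. A distribution $\mu_0$ is
\emph{$M$-warm} if $\mu_0\le M\Pi$. The total variation distance is
$\|\mu-\mu'\|_{TV}:=\sup_A|\mu(A)-\mu'(A)|$, and $\cD F(x)[h]$ is the
derivative of $F$ at $x$ along $h$.

\subsection{Regularized Dikin Walks}

Let $H$ be a twice differentiable map from $K$ to the positive semidefinite
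matrices, let $\lambda>0$, and put $G:=H+\lambda I$ and
$\|h\|_x^2:=h^\top G(x)h$. For a step size $r>0$, the proposal at $x$ is
$\cP_x:=\mathcal N(x,\frac{r^2}{n}G(x)^{-1})$, with density $p_x$. The
Metropolis kernel $\cT$ moves from $x$ to $z\in K$ with density
\[
k(x,z):=p_x(z)\min\Big\{1,\frac{\pi(z)p_z(x)}{\pi(x)p_x(z)}\Big\}
\]
and otherwise stays at $x$. It is reversible with respect to $\Pi$. The
\emph{regularized Dikin walk}~\cite[Algorithm~1]{JC24} is the lazy chain
$\barT:=\frac12(I+\cT)$. Its law after $T$ steps from $\mu_0$ is $\mu_T$.

For a polytope $K=\{x: a_i^\top x>b_i,\ i=1,\dots,m\}$, the
\emph{soft-threshold metric}~\cite{MV23} with $\lambda=\beta$ is
\begin{equation}\label{eq_soft}
G(x)=\sum_{i=1}^m\frac{a_ia_i^\top}{(a_i^\top x-b_i)^2}+\beta I .
\end{equation}

\subsection{Main Contributions}

First, we reprove the main theorem of~\cite{JC24}, with the same hypotheses and
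the same bound. One Poincar\'e inequality, proved here from scratch, replaces
the localization lemma, all three isoperimetric inequalities and the
conductance theory. Table~\ref{tab_compare} compares the two proofs.

Second, we shorten the overlap estimate. We absorb the determinant in the
Metropolis ratio into the potential $f$. It is then unnecessary to compare
determinants at different points, to integrate the Frobenius-norm
self-concordance bound, or to couple the two filters.

Third, the right side of our Poincar\'e inequality is linear in the measure, so
it passes to mixtures. This gives the weakly logconcave extension without
boundary measures or a co-area formula.

\subsection{Paper Organization}

Section~\ref{sec_related} discusses earlier work and the ideas we borrow.
Section~\ref{sec_results} states the results and the two main lemmas.
Section~\ref{sec_poincare} proves the Poincar\'e inequality,
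Section~\ref{sec_proofs} deduces the theorems, and Section~\ref{sec_disc}
comments on the scope. Appendix~\ref{app_overlap} proves the overlap lemma.
Appendix~\ref{app_soft}, which the theorems do not need, treats the
metric~\eqref{eq_soft}.

\section{Related Works}\label{sec_related}

\subsection{Sampling with Dikin Walks}

For the uniform distribution on a polytope, Kannan and Narayanan~\cite{KN12}
proved an $\Ot(mn)$ bound, and Sachdeva and Vishnoi~\cite{SV16} simplified its
local part. Both use the cross-ratio isoperimetry of Lov\'asz~\cite{Lov99}. The
self-concordance conditions below are due to Laddha, Lee and
Vempala~\cite{LLV20} and Kook and Vempala~\cite{KV24}. Non-uniform targets are
treated in~\cite{MV23,KV24,JC24}.

More recently, Kook~\cite{Koo26} obtained $\Ot(n^{9/4})$ for weighted Dikin
walks with exponential targets, and Chen and Kook~\cite{CK26} and
Lu~\cite{Lu26} obtained $\Ot(n^2)$. These advances concern the acceptance
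probability, and they retain cross-ratio isoperimetry and conductance or
$s$-conductance. The Poincar\'e inequality for the logarithmic barrier
in~\cite{GSTY26} is also deduced from~\cite{Lov99}. We know of no earlier proof
of the theorem of Jiang and Chen other than their own.

The closest predecessor of our overlap lemma is~\cite[Lemma~2.2]{Lu26}, for
linear $f$. Like that lemma, we bound the common mass of two accepted
densities, and our last step follows its last step. Ordering the two starting
points by their potential and using the symmetry of the proposal are devices
of Andrieu, Lee, Power and Wang~\cite{ALPW24}, adapted to Dikin walks
in~\cite{JC24}. Our change is to apply them to $f-\frac12\log\det G$.

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.8cm}p{6.8cm}p{5.2cm}}
\toprule
Step & Jiang and Chen~\cite{JC24} & This paper\\
\midrule
Overlap & integrated self-concordance, determinant bounds, acceptance bound,
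close coupling, Pinsker's inequality &
a second-derivative bound and a Gaussian second moment\\[3pt]
Reduction to a line & localization lemma$^*$~\cite{KLS95} &
bisection, Pr\'ekopa's theorem$^*$\\[3pt]
On the line & cross-ratio inequality$^*$~\cite{LV07}, Euclidean
isoperimetry$^*$~\cite{CV18}, reduction from sets to
intervals$^*$~\cite{KLS95} & a tangent line and a shift\\[3pt]
Mixing & conductance bound, Lov\'asz--Simonovits theorem$^*$~\cite{LS93} &
triangle inequality and contraction in $L^2$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{th_main}. A star marks a
geometric or Markov chain result that is cited without proof.}
\label{tab_compare}
\end{table}

\subsection{Poincar\'e Inequalities}

Andrieu and Power~\cite{AP26} bypass conductance for random walk Metropolis.
They assume a Euclidean Poincar\'e inequality and transfer it to the chain with
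a smoothing kernel, and they name Dikin walks as a direction for future work.
We need no smoothing, because we use a pointwise substitute for the gradient of
the kind introduced by Haj{\l}asz~\cite{Haj96}.

Our tools are classical. The bisection is that of Payne and
Weinberger~\cite{PW60} (see also~\cite{Beb03}). It is the elementary ancestor
of the localization lemma~\cite{LS93,KLS95}, and it does not require
constructing or classifying limiting needles. The comparison of a measure on
the line with the two-sided exponential distribution follows Bobkov and
Houdr\'e~\cite{BH97,Bob99}. Our shift argument is a finite-difference version
of the usual proof of the Poincar\'e inequality for that
distribution~\cite{BL97}.

\section{Main Results}\label{sec_results}

\subsection{Properties of Local Metrics}

Let $x\in K$ and let $v$ be a unit vector. Write $t_+,t_-\in(0,\infty]$ for the
distances from $x$ to $\partial K$ along $v$ and $-v$, and put
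$R(x,v):=\min\{t_+,t_-\}$. For $0\le t<t_+$, the \emph{cross-ratio distance} is
\begin{equation}\label{eq_cross}
d_K(x,x+tv):=\frac{t\,(1/t_++1/t_-)}{1-t/t_+},\qquad 1/\infty:=0 .
\end{equation}
This formula covers all the cases of~\cite[Definition~3]{JC24}.

\begin{definition}[\cite{LLV20,KV24,JC24}]
Put $N_x[h]:=G(x)^{-1/2}\,\cD G(x)[h]\,G(x)^{-1/2}$. With all conditions
required for every $x\in K$ and $h\in\R^n$, the metric $G$ is
\begin{itemize}
\item strongly self-concordant (SSC) if $\|N_x[h]\|_F\le2\|h\|_x$;
\item lower trace self-concordant (LTSC) if
$\Tr\big(G(x)^{-1}\cD^2G(x)[h,h]\big)\ge-\|h\|_x^2$;
\item average self-concordant (ASC) if each $\epsilon>0$ has a radius
$r_\epsilon>0$ such that, for $r\le r_\epsilon$ and $z\sim\cP_x$, we have
$|\Delta(x,z)|\le\epsilon$ with probability at least $1-\epsilon$, where
\[
\Delta(x,z):=\frac{n}{2r^2}\big(\|z-x\|_z^2-\|z-x\|_x^2\big).
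\]
\end{itemize}
\end{definition}

The radius $r_\epsilon$ depends on $\epsilon$ alone. This convention is
implicit in~\cite{JC24} and explicit in~\cite[Definition~5]{CK26}. Our bounds
display the dependence on $r$ in any case.

\subsection{Sampling Strongly Logconcave Distributions}

\begin{theorem}[{\cite[Theorem~1]{JC24}}]\label{th_main}
Let $\Pi$ be as in~\eqref{eq_target} with $\alpha>0$. Suppose that
\begin{itemize}
\item[(i)] $G$ is SSC, LTSC and ASC;
\item[(ii)] for each $x\in K$, $G(x)\succeq\beta I$ and
$\{z:\|z-x\|_x\le1\}\subseteq K$;
\item[(iii)] for some $C_K\ge1$ and $C_E\ge\beta$, and all $x,y\in K$,
\[
\min\{\|y-x\|_x^2,\|y-x\|_y^2\}\le C_K\,d_K(x,y)^2+C_E|y-x|^2 .
\]
\end{itemize}
Take $r:=\min\{r_{1/10},1/10\}$ and $C:=2\cdot10^7/r^2$. Then, for every
$M$-warm $\mu_0$ and every $\epsilon>0$,
\[
T\ge C\Big(C_K+\frac{C_E}{\alpha}\Big)n\log\frac{\sqrt M}{\epsilon}
\quad\Longrightarrow\quad\|\mu_T-\Pi\|_{TV}\le\epsilon .
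\]
\end{theorem}

The proof uses ASC and (iii) only through two consequences. For all $x\in K$
and unit vectors $v$,
\begin{gather}
\cP_x\{z\in K:\Delta(x,z)>1/10\}\le1/10,\label{eq_asc}\\
\|v\|_x^2\le 4C_K\,R(x,v)^{-2}+C_E .\label{eq_metric}
\end{gather}
To get~\eqref{eq_metric}, put $y=x+tv$ in (iii), divide by $t^2$ and let
$t\downarrow0$, using~\eqref{eq_cross} and the continuity of $G$. Any step size
$r\le1/10$ that satisfies~\eqref{eq_asc} is allowed.

\begin{corollary}[{\cite[Corollary~1]{JC24}}]\label{cor_soft}
Let $\Pi$ be as in Theorem~\ref{th_main}, with $K$ a polytope given by $m$
constraints. With the metric~\eqref{eq_soft} and $r=10^{-3}$, the walk reaches
total variation error $\epsilon$ from an $M$-warm start in
$O\big((m+\kappa)n\log(\sqrt M/\epsilon)\big)$ steps.
\end{corollary}

\subsection{Extension to Weakly Logconcave Distributions}

Let $C_P$ be the Poincar\'e constant of $\Pi$, that is, the least constant with
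$\Var_\Pi\phi\le C_P\,\E_\Pi|\nabla\phi|^2$ for all smooth
$\phi\in L^2(\Pi)$.

\begin{theorem}\label{th_weak}
Let $\Pi$ be as in~\eqref{eq_target} with $\alpha=0$, and assume (i)--(iii).
Then the conclusion of Theorem~\ref{th_main} holds with $3(C_K+C_EC_P)$ in
place of $C_K+C_E/\alpha$.
\end{theorem}

This contains~\cite[Theorem~2]{JC24}, where the factor is
$\psi_n^2(C_K+C_E\eta)$, with $\psi_n$ the Kannan--Lov\'asz--Simonovits
constant and $\Cov(\Pi)\preceq\eta I$. Indeed $\psi_n=\Omega(1)$, and
$C_P\le4\psi_n^2\eta$ by Cheeger's inequality and a linear change of variables.

\subsection{Main Lemmas and Proof Outline}

We measure closeness by the length of a straight segment in the metric $G$,
\[
\ell(x,y):=\int_0^1\|y-x\|_{x+t(y-x)}\,dt=\ell(y,x).
\]
The first lemma is local and does not use the convexity of $f$.

\begin{lemma}[Transition overlap]\label{lem_overlap}
Let $\nabla^2f\preceq\beta I$, let $G$ be SSC and LTSC and satisfy (ii), and
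let $r\le1/10$ satisfy~\eqref{eq_asc}. If $\ell(x,y)\le r/(4\sqrt n)$, then
\[
\int_K\min\{k(x,z),k(y,z)\}\,dz\ge\frac1{50}.
\]
\end{lemma}

The second lemma is global and does not involve the chain.

\begin{lemma}[Poincar\'e inequality at scale $\delta$]\label{lem_poincare}
Let $\nu$ be an $\alpha$-strongly logconcave probability density on $K$ with
$\alpha>0$. Let $G$ satisfy~\eqref{eq_metric} with $C_K\ge1$ and $C_E\ge0$, and
let $0<\delta\le1$. Suppose that $g:K\to\R$ and $w:K\to[0,\infty)$ are bounded
and continuous, and that
\begin{equation}\label{eq_pointwise}
|g(x)-g(y)|\le w(x)+w(y)\qquad\text{whenever }\ell(x,y)\le\delta .
\end{equation}
Then $\Var_\nu g\le B\,\E_\nu w^2$, where $B:=72^2L/\delta^2$ and
$L:=C_K+C_E/\alpha$.
\end{lemma}

By Lemma~\ref{lem_overlap} and the triangle inequality, every test function $g$
satisfies~\eqref{eq_pointwise} with $w^2$ a constant multiple of its local
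Dirichlet energy. Lemma~\ref{lem_poincare} is then exactly a bound on the
spectral gap.

\section{Combining Euclidean \& Hilbert Geometries}\label{sec_poincare}

This section proves Lemma~\ref{lem_poincare}, and we keep its hypotheses and
notation throughout. We use one standard fact.

\begin{fact}[Pr\'ekopa~\cite{Pre73}]\label{fact_prekopa}
If $q:\R\times\R^{n-1}\to[0,\infty)$ is logconcave, bounded and compactly
supported, then $t\mapsto\int q(t,y)\,dy$ is logconcave.
\end{fact}

\subsection{The Inequality on a Segment}

We pass to the coordinate in which the measure is two-sided exponential. The
derivative of this coordinate dominates both terms of~\eqref{eq_metric}, so the
two geometries are handled at once.

\begin{lemma}\label{lem_segment}
Let $x(t)=a+tv$, $0\le t\le D$, be a segment in $K$ with $|v|=1$, and let
$\rho$ be an $\alpha$-strongly logconcave probability density on $(0,D)$.
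Regarding $g$ and $w$ as functions of $t$, we have
$\Var_\rho g\le B\,\E_\rho w^2$.
\end{lemma}

\begin{proof}
\emph{The coordinate.} Let $F$ be the distribution function of $\rho$. We claim
that
\begin{equation}\label{eq_tail}
\min\{F(t),1-F(t)\}\le2\rho(t)\min\{t,\ D-t,\ \alpha^{-1/2}\}.
\end{equation}
Fix $t$. A supporting line at $t$ of the concave function
$\log\rho(s)+\alpha s^2/2$ gives a number $\sigma$ with
$\rho(t+u)\le\rho(t)e^{-\sigma u-\alpha u^2/2}$ whenever $t+u\in(0,D)$. The
claim is unchanged when the segment is reversed, so we may assume $\sigma\ge0$.
Then
\[
\frac{1-F(t)}{\rho(t)}\le\int_0^{D-t}e^{-\sigma u-\alpha u^2/2}\,du
\le\min\{D-t,\ 2\alpha^{-1/2},\ 1/\sigma\}.
\]
This proves~\eqref{eq_tail} if $\sigma\ge1/t$. If $\sigma<1/t$, the missing
bound is $F(t)/\rho(t)\le\int_0^te^{u/t}\,du\le2t$.

Define $\tau:=\log(2F)$ where $F\le\frac12$, and $\tau:=-\log(2-2F)$ elsewhere.
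This is an increasing $C^1$ bijection from $(0,D)$ to $\R$. It carries $\rho$
to the density $\frac12e^{-|s|}$, and $\tau'=\rho/\min\{F,1-F\}$. Since
$R(x(t),v)\ge\min\{t,D-t\}$, the bound~\eqref{eq_tail} gives
$1/R(x(t),v)\le2\tau'(t)$ and $\sqrt\alpha\le2\tau'(t)$. Hence
$\|v\|_{x(t)}^2\le16L\,\tau'(t)^2$ by~\eqref{eq_metric}, and
\[
\ell(x(t_1),x(t_2))\le4\sqrt L\,|\tau(t_1)-\tau(t_2)| .
\]
Now regard $g$ and $w$ as functions of $s=\tau(t)$, and put
$\theta:=\delta/(8\sqrt L)\le1$. By~\eqref{eq_pointwise},
\[
|g(s)-g(s')|\le w(s)+w(s')\qquad\text{whenever }|s-s'|\le2\theta .
\]

\emph{The shift.} Let $\|\cdot\|$ be the norm of $L^2(\frac12e^{-|s|}ds)$, and
define
\[
(S\phi)(s):=\phi(s-\theta\sgn s)\,\mathbf 1_{\{|s|>\theta\}} .
\]
A translation on each half-line shows that
$\|S\phi\|=e^{-\theta/2}\|\phi\|$. Let $s_0$ minimize $w$ on
$[-\theta,\theta]$, and put $\phi:=|g-g(s_0)|$. On $[-\theta,\theta]$ we have
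$\phi\le2w$, and outside this interval we have $\phi\le S\phi+w+Sw$. So
$\phi\le S\phi+2w+Sw$ everywhere, and
\[
\|\phi\|\le e^{-\theta/2}\|\phi\|+3\|w\| .
\]
Since $\phi$ is bounded and $1-e^{-\theta/2}\ge\theta/3$, we conclude that
$\Var_\rho g\le\|\phi\|^2\le(9/\theta)^2\|w\|^2=B\,\E_\rho w^2$.
\end{proof}

\subsection{Extension to Convex Sets}

\begin{proof}[Proof of Lemma~\ref{lem_poincare}]
By a \emph{body} we mean a compact convex subset $Q$ of $K$ with nonempty
interior. Write $\E_Q$ for expectation under $\nu$ conditioned on $Q$. Since
$K$ is an increasing union of bodies and $g,w$ are bounded, it suffices to
prove the inequality for $\nu$ conditioned on a body $Q_0$. Subtract a constant
from $g$ so that $\E_{Q_0}g=0$, and put $\Psi:=g^2-Bw^2$. We must show that
$\E_{Q_0}\Psi\le0$.

\emph{Bisection.} Let $Q$ be a body with $\E_Qg=0$, and let $P_{ij}$ be the
projection onto two coordinates $i<j$. For each unit vector $\omega\in\R^2$,
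exactly one line $\{u:\omega^\top u=c(\omega)\}$ halves the area of $P_{ij}Q$.
By uniqueness, the bounded function $c$ is continuous and odd. Put
\[
Q^\omega:=\{x\in Q:\omega^\top P_{ij}x\le c(\omega)\}.
\]
The bodies $Q^\omega$ and $Q^{-\omega}$ partition $Q$ up to a null set. Thus
$\omega\mapsto\int_{Q^\omega}g\,d\nu$ is continuous and odd on the circle, and
it vanishes at some $\omega$. For this $\omega$, the function $g$ has mean zero
on both halves, and on one of them the mean of $\Psi$ is at least $\E_Q\Psi$.
Keep that half. This halves the area of the projection under $P_{ij}$ and
enlarges no other projection. Cycling through the pairs $i<j$ gives bodies
$Q_0\supseteq Q_1\supseteq\cdots$ with
\begin{equation}\label{eq_bisect}
\E_{Q_l}g=0,\qquad\E_{Q_l}\Psi\ge\E_{Q_0}\Psi,\qquad
A_l:=\sum_{i<j}\area(P_{ij}Q_l)\longrightarrow0 .
\end{equation}
For $n=1$ the sum is empty and we take $Q_l=Q_0$.

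\emph{Projection onto a diameter.} Let $a$ and $b=a+Dv$, with $|v|=1$, be two
points of $Q_l$ at maximal distance $D$. For $x\in Q_l$ put $t:=v^\top(x-a)$
and $\bar x:=a+tv$. Since $|x-a|\le D$ and $|x-b|\le D$, we have
$0\le t\le D$ and $|x-\bar x|\le D$. In particular $\bar x\in Q_l$. By
Lagrange's identity, the area of a triangle is at most the sum of the areas of
its coordinate projections. Hence
\begin{equation}\label{eq_thin}
|x-\bar x|^2\le D\,|x-\bar x|=2\area(\triangle abx)\le2A_l .
\end{equation}

The function $x\mapsto e^{\alpha t^2/2}\nu(x)\mathbf 1_{Q_l}(x)$ is logconcave,
because $|x|^2-t^2$ is convex in $x$. By Fact~\ref{fact_prekopa}, the law of
$t$ under $\nu$ conditioned on $Q_l$ has an $\alpha$-strongly logconcave
density on $(0,D)$. Lemma~\ref{lem_segment} therefore gives
\[
\E_{Q_l}\Psi(\bar x)\le\big(\E_{Q_l}g(\bar x)\big)^2 .
\]
Both $g$ and $\Psi$ are uniformly continuous on $Q_0$. By~\eqref{eq_thin},
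replacing $\bar x$ by $x$ changes each expectation by $o(1)$ as $l\to\infty$.
With~\eqref{eq_bisect}, this yields
$\E_{Q_0}\Psi\le\E_{Q_l}\Psi\le o(1)$.
\end{proof}

\section{Proofs of Main Results}\label{sec_proofs}

\subsection{Mixing for Strongly Logconcave Distributions}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Let $g$ be bounded and continuous on $K$. Put $\delta:=r/(4\sqrt n)$ and
\[
w(x):=\Big(50\int_K\big(g(z)-g(x)\big)^2k(x,z)\,dz\Big)^{1/2}.
\]
The function $w$ is bounded. It is continuous by dominated convergence, since
$k$ is continuous and $k(x,z)\le p_x(z)$. If $\ell(x,y)\le\delta$, then the
measure $\zeta(dz):=\min\{k(x,z),k(y,z)\}\,dz$ has mass at least $1/50$ by
Lemma~\ref{lem_overlap}. The triangle inequality in $L^2(\zeta)$ gives
\[
|g(x)-g(y)|\le\sqrt{50}\,\big(\|g-g(x)\|_{L^2(\zeta)}
+\|g-g(y)\|_{L^2(\zeta)}\big)\le w(x)+w(y).
\]
So Lemma~\ref{lem_poincare} applies. By reversibility,
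$\E_\Pi w^2=100\langle g,(I-\cT)g\rangle=200\langle g,(I-\barT)g\rangle$, with
the inner product of $L^2(\Pi)$. Since $72^2\cdot16\cdot200\le2\cdot10^7$, we
obtain
\begin{equation}\label{eq_gap}
\Var_\Pi g\le CLn\,\langle g,(I-\barT)g\rangle .
\end{equation}
By density, this holds for all $g\in L^2(\Pi)$.

The lazy operator $\barT$ is self-adjoint and positive semidefinite.
By~\eqref{eq_gap}, its norm on functions of mean zero is at most $1-1/(CLn)$.
The density $\phi:=d\mu_0/d\Pi$ satisfies $\Var_\Pi\phi\le M$, and
$d\mu_T/d\Pi=\barT^{\,T}\phi$. Therefore
\[
\|\mu_T-\Pi\|_{TV}\le\big\|\barT^{\,T}(\phi-1)\big\|_{L^2(\Pi)}
\le\sqrt M\,e^{-T/(CLn)}\le\epsilon .\qedhere
\]
\end{proof}

\subsection{Extension to Weakly Logconcave Distributions}

As in~\cite{JC24}, we write $\Pi$ as a mixture of strongly logconcave measures
and use the variance comparison of Klartag~\cite[Lemma~3.1]{Kla23}. We recall
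its short proof along the way.

\begin{proof}[Proof of Theorem~\ref{th_weak}]
Take $g,w,\delta$ as above. They satisfy~\eqref{eq_pointwise}, because
Lemma~\ref{lem_overlap} does not involve $\alpha$. Let $X\sim\Pi$ and
$Y:=X+\sqrt{C_P}\,\xi$, with $\xi$ an independent standard Gaussian vector.
Given $Y$, the law of $X$ is $C_P^{-1}$-strongly logconcave on $K$, so
$\Cov(X\mid Y)\preceq C_PI$ by the Brascamp--Lieb inequality~\cite{BL76}. The
function $\phi(y):=\E[g(X)\mid Y=y]$ has gradient
$C_P^{-1}\Cov(g(X),X\mid Y=y)$. By Cauchy--Schwarz,
$|\nabla\phi(Y)|^2\le C_P^{-1}\Var(g(X)\mid Y)$. Poincar\'e constants are
subadditive under convolution, so that of $Y$ is at most $2C_P$. Hence
\[
\Var_\Pi g=\E\Var(g(X)\mid Y)+\Var\phi(Y)\le3\,\E\Var(g(X)\mid Y).
\]
Apply Lemma~\ref{lem_poincare} to each conditional law and average. This
gives~\eqref{eq_gap} with $3(C_K+C_EC_P)$ in place of $L$, and the proof ends
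as before.
\end{proof}

\section{Discussions}\label{sec_disc}

The proof needs slightly less than Theorem~\ref{th_main} assumes. It uses one
side of ASC at a single level, the infinitesimal form of (iii), and only the
bound $\Var_\Pi(d\mu_0/d\Pi)\le M$ on the start. We have not optimized the
constants.

We have not revisited the beyond-worst-case bound
of~\cite[Theorem~3]{JC24}, or the verification of (i)--(iii) for Lewis weights.
The former discards a set of small probability, as does the first framework
of~\cite{CK26}. It would be interesting to recover these results, with the same
dependence on $M$ and $\epsilon$, from a version of Lemma~\ref{lem_poincare}
that allows an exceptional set.

\appendix

\section{Bounding the Transition Overlap}\label{app_overlap}

\begin{proof}[Proof of Lemma~\ref{lem_overlap}]
Put $V:=f-\frac12\log\det G$. For $x,z\in K$, the definition of $k$ reads
\begin{equation}\label{eq_accept}
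k(x,z)=p_x(z)\min\big\{1,\ e^{V(x)-V(z)-\Delta(x,z)}\big\}.
\end{equation}
The lemma is symmetric in $x$ and $y$, so we may assume $V(x)\le V(y)$. Let
$U:=\{z\in K:V(z)\le V(x)+\frac74\}$.

\emph{Almost half of the proposals from $x$ lie in $U$.} By $G\succeq\beta I$,
LTSC and SSC, at every $z\in K$,
\[
\cD^2V(z)[h,h]=h^\top\nabla^2f(z)h
-\tfrac12\Tr\big(G(z)^{-1}\cD^2G(z)[h,h]\big)+\tfrac12\|N_z[h]\|_F^2
\le\tfrac72\|h\|_z^2 .
\]
Let $0<\|h\|_x\le\frac12$ and $|t|\le1$. Then $x+th\in K$ by (ii). SSC gives
$\big|\frac{d}{dt}\|h\|_{x+th}^2\big|\le2\|h\|_{x+th}^3$, which says that
$t\mapsto1/\|h\|_{x+th}$ is $1$-Lipschitz. Hence $\|h\|_{x+th}\le1$, and
$V(x+th)-\frac74t^2$ is concave on $[-1,1]$. It follows that at least one of
$x+h$ and $x-h$ lies in $U$. The proposal increment $h$ is symmetric and has
$\E\|h\|_x^2=r^2$, so Markov's inequality gives
\begin{equation}\label{eq_half}
\cP_x(U)\ge\tfrac12(1-4r^2)\ge0.48 .
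\end{equation}

\emph{The two proposals are close.} We use the standard bound on total
variation by Fisher information along a path. Now let $h:=y-x$ and
$x_t:=x+th$. At the point $z=x_t+\frac r{\sqrt n}G(x_t)^{-1/2}\xi$,
differentiating the Gaussian density with $z$ held fixed gives
\[
\partial_t\log p_{x_t}(z)=\frac{\sqrt n}{r}\,\xi^\top G(x_t)^{1/2}h
-\frac12\big(\xi^\top N_{x_t}[h]\,\xi-\Tr N_{x_t}[h]\big).
\]
When $z\sim\cP_{x_t}$, the vector $\xi$ is standard Gaussian and the two terms
are uncorrelated. The second moment of this expression is therefore
\[
\frac n{r^2}\|h\|_{x_t}^2+\frac12\|N_{x_t}[h]\|_F^2
\le\Big(\frac n{r^2}+2\Big)\|h\|_{x_t}^2
\le1.02\,\frac n{r^2}\|h\|_{x_t}^2 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq_close}
\|\cP_x-\cP_y\|_{TV}\le\frac12\int_0^1\!\!\int|\partial_tp_{x_t}(z)|\,dz\,dt
\le\frac{\sqrt{1.02\,n}}{2r}\,\ell(x,y)\le0.13 .
\end{equation}

\emph{Common accepted mass.} By~\eqref{eq_half} and~\eqref{eq_close},
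$\int_U\min\{p_x,p_y\}\ge0.35$. Remove from $U$ the points $z$ with
$\Delta(x,z)>\frac1{10}$ or $\Delta(y,z)>\frac1{10}$. By~\eqref{eq_asc}, this
lowers the integral by at most $0.2$. At the remaining points, both acceptance
probabilities in~\eqref{eq_accept} are at least $e^{-7/4-1/10}>1/7$, because
$V(x)\le V(y)$. The common mass is thus at least $0.15/7>1/50$.
\end{proof}

\section{Properties of the Soft-Threshold Metric}\label{app_soft}

The expansion into cubic and quartic Gaussian polynomials below is
from~\cite{SV16,JC24}. Since only~\eqref{eq_asc} is needed, Markov's inequality
suffices to control them.

\begin{proof}[Proof of Corollary~\ref{cor_soft}]
Fix $x\in K$ and put $s_i:=a_i^\top x-b_i$ and $u_i:=G(x)^{-1/2}a_i/s_i$. The
matrix $W$ with rows $u_i^\top$ satisfies $W^\top W\preceq I$. In particular
$|u_i|\le1$ and $\sum_i|u_i|^2\le n$. For $h\in\R^n$ put
$t_i:=a_i^\top h/s_i$, so that $\|h\|_x^2=|t|^2+\beta|h|^2$.

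If $\|h\|_x\le1$, then every $|t_i|<1$, which gives (ii). SSC follows from
$N_x[h]=-2W^\top\Diag(t)W$, and LTSC from $\cD^2G(x)[h,h]\succeq0$. For a unit
vector $h$ we have $|t_i|\le1/R(x,h)$, so~\eqref{eq_metric} holds with
$C_K=m+1$ and $C_E=\beta$.

It remains to check~\eqref{eq_asc}. Let $h=\frac r{\sqrt n}G(x)^{-1/2}\xi$ with
$\xi$ standard Gaussian, and put $Z_j:=\sum_i(u_i^\top\xi)^j$. Outside an event
of probability at most $4r^2$, every $|t_i|\le\frac12$. In that case
$(1+t_i)^{-2}-1\le-2t_i+8t_i^2$, and
\[
\Delta(x,x+h)=\frac n{2r^2}\sum_it_i^2\big((1+t_i)^{-2}-1\big)
\le\frac r{\sqrt n}|Z_3|+\frac{4r^2}nZ_4 .
\]
We have $\E Z_4=3\sum_i|u_i|^4\le3n$. Since $\E Z_3=0$, the Gaussian Poincar\'e
inequality gives $\E Z_3^2\le\E|\nabla Z_3|^2\le9\,\E Z_4\le27n$. The right
side of the display therefore has mean at most $6r+12r^2$. By Markov's
inequality, the probability in~\eqref{eq_asc} is at most $60r+124r^2$, which is
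below $1/10$ for $r=10^{-3}$. The proof of Theorem~\ref{th_main} now applies
with $L=m+1+\kappa\le2(m+\kappa)$.
\end{proof}

\end{document}
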